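# Hopfield Networks with Thresholds Can Store $n-o(n)$ Suitably Chosen Orthogonal Vectors without Spurious Memories

Claude

*Autonomous unpublished manuscript*

*Abstract*—**The outer-product method is known to create exponentially many spurious memories from certain sets of orthogonal vectors. We ask how many orthogonal vectors it can store with none, if the vectors and the thresholds may be chosen but the weights may not be altered. For any $s<n$ orthogonal vectors in $\{1,-1\}^n$, we give thresholds for which the stable states are exactly the $\pm1$ vectors in their linear span. For every sufficiently large power of four $n$, we prove that there are $n-O(n/\log n)$ orthogonal vectors whose span contains no $\pm1$ vectors besides themselves and their negatives. With suitable thresholds, these vectors are the only stable states of the network. An explicit construction gives $n/2$ vectors for every power of two $n\ge2$. The results concern stable states, and no error correction is claimed.**

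## I. Introduction

A Hopfield network [9] of order $n$ is a pair $N=(W,T)$, where $W$ is a symmetric $n\times n$ matrix with zero diagonal and $T=(t_1,\dots,t_n)$ is a vector of thresholds. A state is a vector $x\in\{1,-1\}^n$. An update of node $j$ replaces $x_j$ by $\operatorname{sgn}((Wx)_j-t_j)$, where $\operatorname{sgn}(0)=1$. A state is *stable* if no update changes it, and $M_N$ denotes the set of stable states. If the nodes are updated one at a time, each infinitely often, then every initial state leads to a stable state.

Let $M=\{V_1,\dots,V_s\}$ be a set of $s<n$ orthogonal vectors in $\{1,-1\}^n$. The outer-product method stores $M$ in the matrix

$$W=\sum_{i=1}^s\left(V_iV_i^T-I\right)=nP-sI,\tag{1}$$

where $P$ is the orthogonal projection onto the span of $M$. A stable state outside $M$ is a *spurious memory*.

Bruck and Roychowdhury [2] took $T=0$ and exhibited orthogonal sets, for small, intermediate and large $s$, with exponentially many spurious memories. These memories are of two kinds. Some are majorities of stored vectors and lie outside the span (see [6] for such mixtures of random vectors). The others are $\pm1$ vectors inside the span. The examples were offered as evidence of a general phenomenon, which raises the opposite question. If we may choose the vectors and the thresholds, how many orthogonal vectors can the matrix (1) store with no spurious memories at all?

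We show that the answer is asymptotically $n$ when $n$ is a power of four. First, memories of the first kind can always be removed by a choice of thresholds (Theorem 1). This reduces the question to one about the span. Let $\langle M\rangle$ be the set of $\pm1$ vectors in the real span of $M$, and call $M$ *clean* if $\langle M\rangle=\{\pm V_1,\dots,\pm V_s\}$. A clean set whose vectors all begin with $1$ is the exact set of stable states of a network with weights (1). We then consider three cases, with logarithms in base 2 throughout.

1) Rows of the Sylvester matrix, which are used in the constructions of [2], allow fewer than $\sqrt{2n}+1$ vectors (Theorem 2).
2) For every power of two $n\ge 2$, there is an explicit clean set of $n/2$ vectors (Theorem 3).
3) For every sufficiently large power of four $n$, there is a clean set of at least $n-312n/\log n$ vectors (Theorem 4). This is the main result.

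The closest earlier work that we know is that of Baram [1]. It gives a coding condition under which orthogonal stored vectors are the only memories in their span, and the condition allows about $\sqrt{2n}$ vectors. For independent random vectors, the question about the span arose in the work of Kanter and Sompolinsky [12]. Odlyzko [16] showed that, with high probability, up to $n-10n/\ln n$ such vectors span no further $\pm1$ vector other than their negatives. The range was extended to $n-O(1)$ in [11]; see also [10]. Those arguments rely on independent entries. Such vectors are not orthogonal, and the outer-product method with $T=0$ stores only $O(n/\log n)$ of them exactly [14]. Orthogonal vectors behave differently, since $n-3$ of them span exponentially many $\pm1$ vectors [2, Theorem 3]. General upper bounds on the number of $\pm1$ vectors orthogonal to given orthogonal vectors appear in [5].

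Section II contains the four theorems, and Section III contains remarks and an open problem. The main tool for Theorem 4 is a Hadamard matrix of order $q$ in which a fraction $O(1/\log q)$ of the rows nearly determines every $\pm1$ vector. It is constructed in the Appendix.

## II. Combinatorial Results

We begin by finding the best possible thresholds for an arbitrary orthogonal set. Let $J$ be the set of nodes at which all the vectors of $M$ agree, and put

$$M^*=\{x\in\langle M\rangle : x_j=V_1(j)\text{ for all }j\in J\}.$$

*Theorem 1:* Let $M$ consist of $1\le s<n$ orthogonal vectors, let $W$ be given by (1), and let $N=(W,T)$.

1) If $T=-(n-s-1)V_1$, then $M_N=\langle M\rangle$.
2) If this $T$ is changed to $t_j=-nsV_1(j)$ at the nodes $j\in J$, then $M_N=M^*$.
3) For every $T$ with $M\subseteq M_N$, we have $M^*\subseteq M_N$.

*Proof:* The thresholds pull every node toward $V_1$ so strongly that only vectors in the span can resist.

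If $x\in\langle M\rangle$, then $Wx=(n-s)x$. For the thresholds in 1), this gives $x_j((Wx)_j-t_j)\ge1$ at every node, so $x$ is stable.

Conversely, let $x$ be stable and put $y=(x-V_1)/2$. Then $Wx=(n-s)V_1+2nPy-2sy$. At a node with $y_j\neq0$ we have $x_j=y_j=-V_1(j)$, and so

$$0\le x_j\big((Wx)_j-t_j\big)=2n\,y_j(Py)_j-2n+1 .$$

The matrix $nP$ has integer entries, and hence $y_j(Py)_j\ge1$. Summing over these nodes gives $\|Py\|_2^2\ge\|y\|_2^2$. Therefore $Py=y$, and $x\in\langle M\rangle$. This proves 1).

For 2), note that $|(Wx)_j|<ns$ for every state. Thus a node $j\in J$ is stable exactly when $x_j=V_1(j)$. The argument above used the thresholds only at nodes with $y_j\ne0$, so it still shows that stable states lie in $\langle M\rangle$. Hence $M_N=M^*$.

For 3), let $x\in M^*$ and fix a node $j$. Some $V_i$ satisfies $V_i(j)=x_j$. Then $(Wx)_j=(WV_i)_j$, so node $j$ is stable in $x$ because it is stable in $V_i$. □

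For $s=n-1$, part 1) has $T=0$ and recovers a remark in [2]. For the vectors in Theorem 1 of [2], it removes all the majority states at once.

Negating stored vectors changes neither $W$ nor $\langle M\rangle$. We may therefore assume that the vectors of a clean set all begin with $1$. Then $M^*=M$, and part 2) gives $M_N=M$.

It remains to find large clean sets. The first place to look is the Sylvester matrix of order $n=2^k$, whose rows are the functions $\chi_a(u)=(-1)^{a\cdot u}$ on $\mathbb F_2^k$. The following simple criterion leads to the same order of magnitude as Baram's condition [1].

*Theorem 2:* Let $M=\{\chi_a:a\in A\}$, where $1\le |A|=s<n$. Some $T$ gives $M_N=M$ if and only if the sums $a+b$, taken over the two-element subsets of $A$, are distinct. In that case $s<\sqrt{2n}+1$.

*Proof:* Suppose that the sums are distinct and that $x=\sum_a\gamma_a\chi_a$ is a $\pm1$ vector. The coefficient of $\chi_{a+b}$ in $x^2=1$ is $2\gamma_a\gamma_b$, so only one $\gamma_a$ is nonzero. Thus $M$ is clean, and all its vectors equal $1$ at $u=0$. Also $\binom s2\le n-1$, which gives the bound on $s$.

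If $a+b=c+d$ for two different pairs, then $(\chi_a+\chi_b+\chi_c-\chi_d)/2$ is the majority of $\chi_a,\chi_b,\chi_c$. It belongs to $M^*\setminus M$, and part 3) of Theorem 1 applies. □

Other Hadamard matrices do much better. A Hadamard matrix $H$ is *skew* if $H+H^T=2I$. Skew Hadamard matrices exist in every order that is a power of two (see the Appendix).

*Theorem 3:* If $H$ is a skew Hadamard matrix of order $n/2$, then the $n/2$ rows of $[\,H\;\;H^T\,]$ form a clean set.

*Proof:* The rows are orthogonal. A $\pm1$ vector in their span has the form $(H^T\gamma,H\gamma)$ with $\|\gamma\|_2=1$. Its two halves add up to $2\gamma$, so $\gamma$ is an integer vector. It therefore has a single nonzero entry, equal to $\pm1$. □

This proof reads each coefficient directly from two entries of the vector. To get close to $n$ we use counting instead.

*Theorem 4:* For every sufficiently large power of four $n$, there is a clean set $M\subseteq\{1,-1\}^n$ of at least $n-312n/\log n$ orthogonal vectors, all beginning with $1$. With the weights (1) and the thresholds of Theorem 1, part 2), we have $M_N=M$.

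The plan is to build a random Hadamard matrix whose rows are indexed by the points of an affine plane. We then delete a few rows, chosen so that every $\pm1$ vector other than a row or its negative needs a deleted row in its expansion.

Write $n=q^2$, and let $m$ be the largest power of two with $26m\le\log q$. Thus $m>(\log q)/52$. Put

$$\kappa=q^{51/52},\qquad \delta=q^{-1/60}.$$

Theorem 5 in the Appendix provides a Hadamard matrix $K$ of order $q$ whose first column is all ones. Its rows are partitioned into $m$ classes such that

$$\text{the entries of }Kx\text{ in any one class leave at most }2^{\kappa}\text{ possibilities for }x\in\{1,-1\}^q.\tag{2}$$

The plane $\mathbb F_q^2$ has $q+1$ directions, each consisting of $q$ parallel lines. A *labeling* chooses, for each direction, a bijection from its lines to the rows of $K$. We write $K_L$ for the row assigned to the line $L$. In a random labeling the $q+1$ bijections are uniform and independent.

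Index the $n=1+(q+1)(q-1)$ coordinates by $0$ and by the pairs $(d,j)$, where $d$ is a direction and $2\le j\le q$. For $x\in\mathbb R^n$ let

$$x_d=(x_0,x_{d,2},\dots,x_{d,q})\in\mathbb R^q .$$

For each point $\omega$, define $V_\omega\in\{1,-1\}^n$ by $(V_\omega)_d=K_L$, where $L$ is the line through $\omega$ in direction $d$. This is consistent because every $K_L$ begins with $1$. Two distinct points lie on exactly one line, so

$$V_\omega^TV_{\omega'}=\sum_d (V_\omega)_d^T(V_{\omega'})_d-q=0 .$$

Thus the $V_\omega$ are the rows of a Hadamard matrix. This is the standard replacement construction for orthogonal arrays [8].

For a real function $f$ on the plane, let $\hat f(L)=\sum_{\omega\in L}f(\omega)$. Counting incidences gives

$$\sum_{L\ni\omega}\hat f(L)=qf(\omega)+\sum_{\omega'} f(\omega'),\qquad \sum_L\hat f(L)^2=q\|f\|_2^2+\Big(\sum_\omega f(\omega)\Big)^2.\tag{3}$$

If $x=\sum_\omega\gamma(\omega)V_\omega$, then

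$$x_0=\sum_\omega\gamma(\omega),\qquad x_d=\sum_{L\in d}\hat\gamma(L)K_L .\tag{4}$$

Call $\gamma$ a *solution* if this $x$ is a $\pm1$ vector with $x_0=1$. Orthogonality yields the following facts.

- A solution has $\|\gamma\|_2=1$, and $n\gamma$ is integer valued.
- Distinct solutions are at Euclidean distance at least $2/q$.
- For each $d$, the values $q\hat\gamma(L)$, $L\in d$, are a rearrangement of $Kx_d$. They form an integer vector of norm $q$.

The solutions supported on one point correspond to the rows $V_\omega$. We need a small set of points that meets the support of every other solution. Call a solution *thin* if, outside some set of at most $2\delta n$ lines, $\hat\gamma(L)$ depends only on the direction of $L$. The next three lemmas treat small supports, solutions that are not thin, and thin solutions. Limits are taken as $q\to\infty$.

*Lemma 1:* For a random labeling, with probability $1-o(1)$ no solution has a support of size between $2$ and $q/\log^2q$.

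*Proof:* Consider the functions $\gamma$ of norm 1 that have such a support and for which $n\gamma$ is integer valued. There are at most $(n(2n+1))^{q/\log^2q}=2^{O(q/\log q)}$ of them. Fix one, and fix a point $\omega$ in its support. Then $0<|\gamma(\omega)|<1$.

In at least $q/2$ directions $d$, the line $L$ through $\omega$ contains no other point of the support. In each of these directions some parallel line $L'$ misses the support. By (4), exchanging the labels of $L$ and $L'$ changes $x_d$ by $\gamma(\omega)(K_{L'}-K_L)$. This vector has an entry of absolute value strictly between 0 and 2, so it is not a difference of two $\pm1$ vectors.

Hence at most half of the bijections for $d$ make $x_d$ a $\pm1$ vector. The probability that $\gamma$ is a solution is at most $2^{-q/2}$, and a union bound completes the proof. □

Fix a union $\Omega_1$ of $2q/m$ vertical lines, so that $|\Omega_1|=2n/m$.

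*Lemma 2:* For a random labeling, with probability $1-o(1)$ every solution that vanishes on $\Omega_1$ is thin.

*Proof:* We group the candidates for $z=\hat\gamma$ by the values they take. In each group we compare the number of candidates with the probability that one of them comes from a solution. Write $\operatorname{Ent}$ for Shannon entropy.

Consider the functions $z$ on lines for which $qz$ is an integer vector of norm $q$ in every direction. The *profile* of $z$ records its value on each vertical line and its multiset of values in each of the $q$ other directions. An integer vector of norm $q$ has $O(q^{2/3})$ distinct entries. Hence there are $2^{O(q^{5/3}\log q)}$ profiles.

Fix a profile. For a nonvertical direction $d$, let $\eta_d$ be the entropy of $z(L)$ for a uniformly random $L\in d$, and put $\Phi=q\sum_d\eta_d$. If the most common value in direction $d$ has relative frequency $\pi_d$, then $\eta_d\ge-\log\pi_d\ge1-\pi_d$. Thus, outside at most $\Phi+q$ lines, $z(L)$ depends only on the direction of $L$. A solution that is not thin therefore has a profile with $\Phi\ge\delta n$.

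*The number of candidates.* If a solution $\gamma$ vanishes on $\Omega_1$, then by (3) the function $z=\hat\gamma$ satisfies

$$\sum_{L\ni\omega}z(L)=1\qquad(\omega\in\Omega_1).\tag{5}$$

Let $B$ be the incidence matrix between $\Omega_1$ and the $q^2$ nonvertical lines. The entries of $BB^T$ are $q$ on the diagonal, $0$ for two points on the same vertical line, and $1$ otherwise. So $BB^Tf=qf$ whenever $f$ sums to zero on each vertical line of $\Omega_1$. It follows that some set $\mathcal I$ of $\varepsilon q^2$ columns of $B$ is linearly independent, where

$$\varepsilon=\frac2m\Big(1-\frac1q\Big).$$

The maps $(u,v)\mapsto(u,v+\alpha u+\beta)$ preserve $\Omega_1$ and act transitively on the nonvertical lines. Each image $\mathcal I'$ of $\mathcal I$ under these maps is again independent.

Let $Z$ be uniform on the functions with our profile that satisfy (5), assuming that there are any. Its values on the nonvertical lines outside $\mathcal I'$ determine it. Hence $\operatorname{Ent}(Z)$ is at most the sum of $\operatorname{Ent}(Z(L))$ over those lines. Averaging over the maps, and then using concavity of entropy within each direction, we obtain

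$$\operatorname{Ent}(Z)\le(1-\varepsilon)\sum_{L\text{ nonvertical}}\operatorname{Ent}(Z(L))\le(1-\varepsilon)\Phi .$$

So there are at most $2^{(1-\varepsilon)\Phi}$ candidates with this profile.

*The probability for one candidate.* Fix a candidate $z$ and a nonvertical direction $d$. Define $y\in\mathbb R^q$ by placing $z(L)$ at the index of the row $K_L$, for $L\in d$. Then $y$ is a uniformly random rearrangement of a fixed multiset. This multiset has $O(q^{2/3})$ distinct values, so the standard bound for type classes [4, Section 11.1] shows that it has at least $2^{q\eta_d-O(q^{2/3}\log q)}$ rearrangements.

By (4), $z$ can come from a solution only if $y=Kx/q$ for some $x\in\{1,-1\}^q$. Let $Y$ be uniform on the rearrangements of this form, if there are any. By (2), for each class of rows,

$$\operatorname{Ent}(Y)\le\kappa+\sum_{b\text{ in the class}}\operatorname{Ent}(Y_b).$$

Averaging over the $m$ classes and using concavity gives $\operatorname{Ent}(Y)\le\kappa+q\eta_d/m$. The directions are labeled independently. Hence the probability that $z$ comes from a solution is at most

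$$2^{-(1-1/m)\Phi+q\kappa+O(q^{5/3}\log q)}.$$

Finally, sum over all candidates and all profiles with $\Phi\ge\delta n$. Since $\varepsilon-1/m\ge1/(2m)$, the logarithm of the total is at most

$$-\frac{q^{2-1/60}}{2m}+q^{2-1/52}+O(q^{5/3}\log q),$$

which tends to $-\infty$. □

The last lemma shows that thin solutions are few in comparison with the size of their supports. Its proof uses Maurey's sampling argument [17].

*Lemma 3:* For every labeling and every integer $k\ge q$, the number of thin solutions with support of size at most $k$ is at most $2^{O(\delta^{1/4}k\log^2q)}$.

*Proof:* Put $\nu=\lceil\delta^{1/4}k\rceil$. We claim that, for large $q$, any family of such solutions with Euclidean diameter at most $\rho$ splits into at most $(2n+1)^\nu$ families of diameter at most $\rho/2$. Starting from $\rho=2$ and applying the claim $\log q+1$ times leaves families of diameter less than $2/q$. Each of these has at most one member, so the claim implies the lemma.

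Fix a member $\gamma_0$ of the family, and put $\lambda=\rho\sqrt{2k}$. For any member $\gamma$, the function $f=\gamma-\gamma_0$ satisfies $\|f\|_2\le\rho$ and $\|f\|_1\le\lambda$. Let $e_\omega$ be the indicator of the point $\omega$. Define a random function $\xi$ that equals $\lambda\operatorname{sgn}(f(\omega))e_\omega$ with probability $|f(\omega)|/\lambda$, for each $\omega$, and equals zero with the remaining probability. Let $F$ be the average of $\nu$ independent copies of $\xi$. Then $\mathbb EF=f$, and $F$ lies in a set of at most $(2n+1)^\nu$ functions that does not depend on $\gamma$.

Put $\mu(L)=\sum_{\omega\in L}|f(\omega)|/\lambda$. Counting incidences and applying (3) to $|f|$ gives

$$\sum_L\mu(L)\le q+1\le2k,\qquad\sum_L\mu(L)^2\le\frac q{2k}+1\le2 .$$

The centered variable $\hat\xi(L)-\hat f(L)$ has variance at most $\lambda^2\mu(L)$ and absolute value at most $2\lambda$. Its fourth moment is therefore at most $4\lambda^4\mu(L)$. Expanding the fourth power of the average, we get

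$$\mathbb E\|\hat F-\hat f\|_4^4\le\lambda^4\sum_L\Big(\frac{3\mu(L)^2}{\nu^2}+\frac{4\mu(L)}{\nu^3}\Big)\le56\rho^4\delta^{-3/4}.$$

Assign to each $\gamma$ a value of $F$ that meets this bound, and split the family according to the value assigned. If $\gamma$ and $\gamma'$ receive the same value, then $g=\hat\gamma-\hat\gamma'$ satisfies

$$\|g\|_4^2\le30\rho^2\delta^{-3/8}.$$

Both solutions are thin, so $g$ is constant in each direction outside a set $\mathcal E$ of at most $4\delta n$ lines. Whenever $\mathcal E$ contains more than half of the lines of a direction, add the rest of that direction to it. Then $|\mathcal E|\le8\delta n$.

Any other direction $d$ has $b\le q/2$ lines in $\mathcal E$, and $g$ takes a constant value $c$ on its remaining lines. Since $g$ sums to zero over $d$, the Cauchy–Schwarz inequality gives $(q-b)^2c^2\le b\sum_{L\in d\cap\mathcal E}g(L)^2$. Hence $(q-b)c^2\le\sum_{L\in d\cap\mathcal E}g(L)^2$. Together with (3), this yields

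$$q\|\gamma-\gamma'\|_2^2=\|g\|_2^2\le2\sum_{L\in\mathcal E}g(L)^2\le2\sqrt{8\delta n}\,\|g\|_4^2\le170\,q\,\delta^{1/8}\rho^2 .$$

For large $q$ we conclude that $\|\gamma-\gamma'\|_2\le\rho/2$, as claimed. □

*Proof of Theorem 4:* Fix a labeling for which the conclusions of Lemmas 1 and 2 hold. Let $\Omega_2$ consist of $n/m$ independent uniformly random points. It misses a given set of $k$ points with probability at most $e^{-k/m}$.

Apply Lemma 3 with $\max(k,q)$ in place of $k$. For $k>q/\log^2q$, it shows that at most $2^{O(\delta^{1/4}k\log^4q)}$ thin solutions have a support of size $k$. This number is at most $e^{k/(2m)}$ for large $q$, because $m\le\log q$. The sum of $e^{-k/(2m)}$ over $k>q/\log^2q$ tends to zero. So we can fix $\Omega_2$ so that it meets the support of every thin solution whose support has more than $q/\log^2q$ points.

Let $M=\{V_\omega:\omega\notin\Omega_1\cup\Omega_2\}$. Then

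$$|M|\ge n-\frac{3n}m\ge n-\frac{312n}{\log n}.$$

Up to sign, a vector in $\langle M\rangle$ corresponds to a solution that vanishes on $\Omega_1\cup\Omega_2$. This solution is thin by Lemma 2. Its support has at most $q/\log^2q$ points by the choice of $\Omega_2$, and hence is a single point by Lemma 1. Thus $M$ is clean. Every $V_\omega$ begins with $1$, so Theorem 1 gives $M_N=M$. □

## III. Conclusion

For large powers of four $n$, the outer-product matrix with suitable thresholds can store $(1-o(1))n$ orthogonal vectors and nothing else. The leading constant is optimal, since there are at most $n$ orthogonal vectors. We add four remarks.

*1) The role of the thresholds:* A clean set can be very bad when $T=0$. In Theorem 3, write $H=I+S$ and $h=n/2$. Then $H^2=2S-(h-2)I$, and

$$W=\begin{bmatrix}0&(H^2)^T\\H^2&0\end{bmatrix}.$$

At $T=0$, the state $(x,-x)$ is stable whenever $2\|Sx\|_\infty<h-2$. By Hoeffding's inequality this holds for $(1-o(1))2^{n/2}$ vectors $x$. After the stored vectors are normalized to begin with $1$, the thresholds of Theorem 1, part 2), leave exactly $n/2$ stable states.

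*2) Error correction:* In the networks of Theorems 3 and 4 with these thresholds, every initial state converges to a stored vector, but not necessarily to the nearest one. At a node where $V_i$ differs from $V_1$, the stability inequality for $V_i$ holds with a margin of only 1. We prove no radius of attraction.

*3) Recovering the vectors:* By (1), the states that maximize $x^TWx$ are exactly those in $\langle M\rangle$. For a clean set, the weights alone therefore determine the stored vectors up to order and sign. Theorem 4 shows that this can happen with $n-O(n/\log n)$ orthogonal vectors.

*4) How close to $n$:* We have no matching bound on the deficiency $c=n-s$ of a clean set, but $c$ must tend to infinity. The integer matrix $n(I-P)$ is the Gram matrix of $n$ vectors of norm $\sqrt c$ in $\mathbb R^c$. Any two of them either coincide or are at distance at least 1. If $n>(2\sqrt c+1)^c$, a volume comparison shows that two of them, with indices $j$ and $l$, coincide. Then $e_j-e_l$ lies in the span of $M$, so some $V_i$ has different entries at $j$ and $l$. Exchanging these entries gives a vector of $\langle M\rangle$ whose inner product with $V_i$ is $n-4$. For $n>4$ it is not a stored vector or its negative.

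For powers of four, the least deficiency thus lies between $\Omega(\log n/\log\log n)$ and $O(n/\log n)$. Its true order is an open problem. The proof of Theorem 4 is probabilistic and needs very large $n$, and we have not tried to optimize the constant 312.

## Appendix: Hadamard Matrices That Nearly Determine Binary Vectors

Lindström [13] and Cantor and Mills [3] showed that $O(q/\log q)$ linear forms with coefficients in $\{0,1\}$ can determine every binary vector of length $q$. We need forms that are rows of a Hadamard matrix, and we can tolerate a little ambiguity. A related result, in which $o(q)$ rows of the Sylvester matrix preserve most of the entropy of a random source, appears in [7].

Skew Hadamard matrices of every order $2^k$ are obtained from $[1]$ by the standard doubling

$$H\longmapsto\begin{bmatrix}H&H\\-H^T&H^T\end{bmatrix}.$$

The first lemma uses a divisibility property of these matrices, which also underlies their Smith normal form [15].

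*Lemma 4:* For every power of two $p\ge2$ there is a Hadamard matrix of order $p$ whose rows split into halves $R^+$ and $R^-$ with the following property. For each sign, each vector $y$ and each integer $b\ge1$, the equation $R^\pm v=y$ has at most $(p+1)^{16b^2}$ integer solutions with $\|v\|_\infty\le b$.

*Proof:* Let $H$ be skew Hadamard of order $h=p/2$, and put $R^\pm=[\,H\;\;{\pm H^T}\,]$. Together these form a Hadamard matrix.

Write the difference of two solutions as $(v_1,\pm v_2)$, so that $w:=Hv_1=-H^Tv_2$. Then $H^Tw=hv_1$ and $Hw=-hv_2$. Adding these equations gives $2w=hu$, where $u=v_1-v_2$ is an integer vector. Consequently

$$\|u\|_1\le\|u\|_2^2=\frac{4\|v_1\|_2^2}{h}\le16b^2 .$$

There are at most $(2h+1)^{16b^2}$ such vectors $u$. Each determines $w$, and hence $v_1$ and $v_2$. □

*Lemma 5:* Let $r$ be a sufficiently large power of two, and let $p\ge r^{24}$ be a power of two. There is a Hadamard matrix $R$ of order $p$ whose rows split into four classes $R_\tau$, $\tau\in\{1,-1\}^2$, such that every equation $R_\tau v=y$ has at most $2^{p/r}$ integer solutions with $\|v\|_\infty\le r^2$.

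*Proof:* Take the matrices of Lemma 4 of orders $p_1=r^6$ and $p_2=p/p_1\ge r^{18}$. Let $R$ be their Kronecker product, with classes $R_1^\pm\otimes R_2^\pm$. Regard $v$ as a $p_1\times p_2$ matrix $X$, so that $R_1^\pm X(R_2^\pm)^T$ is prescribed.

The matrix $R_1^\pm X$ has entries of absolute value at most $r^8$. Each of its $p_1/2$ rows therefore has at most $(p_2+1)^{16r^{16}}$ possibilities. Once they are known, each of the $p_2$ columns of $X$ has at most $(p_1+1)^{16r^4}$ possibilities. The logarithm of the total is at most

$$p\left(\frac{8r^{16}\log(p_2+1)}{p_2}+\frac{16r^4\log(p_1+1)}{p_1}\right)=O\!\left(\frac{p\log r}{r^2}\right),$$

which is at most $p/r$ for large $r$. □

The next lemma adapts the parity argument of [3], [13] to Hadamard blocks.

*Lemma 6:* Let $r=2^m$. There are Hadamard matrices $G_{a,\tau}$ of order $r$, for $1\le a\le m$ and $\tau\in\{1,-1\}^2$, such that any $x_1,\dots,x_m\in\{1,-1\}^r$ are determined by the four vectors $\sum_aG_{a,\tau}x_a$.

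*Proof:* Let $H_2=\begin{bmatrix}1&1\\1&-1\end{bmatrix}$, and let $I+S_a$ be skew Hadamard of order $2^{m-a+1}$. Then $S_a-I=-(I+S_a)^T$ is also Hadamard. For $\tau=(\alpha,\beta)$, put

$$G_{a,\tau}=H_2^{\otimes(a-1)}\otimes\Big[(S_a+\alpha I)\big(\operatorname{diag}(1,\beta)\otimes I\big)\Big].$$

Averaging over $\tau$ with the coefficients $\alpha$, or with the coefficients $\alpha\beta$, gives $H_2^{\otimes(a-1)}\otimes D\otimes I$ with $D=\operatorname{diag}(1,0)$ or $D=\operatorname{diag}(0,1)$, respectively.

Suppose that $(x_a)$ and $(x'_a)$ give the same four vectors. Fix one of the two matrices $D$, and put

$$\Delta_a=(I_{2^{a-1}}\otimes D\otimes I)(x_a-x'_a)/2\in\{0,1,-1\}^r.$$

Then $\sum_a(H_2^{\otimes(a-1)}\otimes I)\Delta_a=0$. Suppose that $a$ is the least index with $\Delta_a\ne0$. Cancelling the invertible factor $H_2^{\otimes(a-1)}\otimes I$ gives

$$\Delta_a=-\sum_{b>a}\big(I_{2^{a-1}}\otimes H_2^{\otimes(b-a)}\otimes I\big)\Delta_b\;\in\;(I_{2^{a-1}}\otimes H_2\otimes I)\,\mathbb Z^r .$$

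In a vector of this lattice, two entries whose indices differ only in the $a$th bit have the same parity. In $\Delta_a$, one entry of every such pair is zero because of $D$. So all entries of $\Delta_a$ are even, and hence zero, a contradiction. Using both choices of $D$ shows that $x_a=x'_a$ for all $a$. □

*Theorem 5:* Let $q$ be a sufficiently large power of two, and let $m$ be the largest power of two with $26m\le\log q$. There is a Hadamard matrix $K$ of order $q$, with first column all ones, whose rows split into $m$ classes satisfying (2) with $\kappa=q^{51/52}$.

*Proof:* Put $r=2^m$ and $p=q/(mr)$. Then $r>q^{1/52}$, and $p\ge r^{24}$ is a power of two. Take $R$ from Lemma 5, the matrices $G_{a,\tau}$ from Lemma 6, and any Hadamard matrix $C$ of order $m$. Let $\tau(v')$ be the class of row $v'$ of $R$. Define

$$K\big((c,u',v'),(a,u,v)\big)=C(c,a)\,G_{a,\tau(v')}(u',u)\,R(v',v).$$

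Two rows with different $v'$ are orthogonal, by summation over $v$. Two rows with equal $v'$ and different $u'$ are orthogonal, by summation over $u$. Two rows that differ only in $c$ are orthogonal, by summation over $a$. Hence $K$ is a Hadamard matrix. Partition its rows according to $c$.

Fix $c$, and regard $x\in\{1,-1\}^q$ as a list of $r\times p$ matrices $X_1,\dots,X_m$. The four integer matrices

$$Y_\tau=\sum_aC(c,a)\,G_{a,\tau}X_a$$

have entries of absolute value at most $mr\le r^2$. The entries of $Kx$ in class $c$ are the entries of the matrices $Y_\tau R_\tau^T$.

By Lemma 5, these entries leave at most $2^{p/r}$ possibilities for each of the $4r$ rows of the $Y_\tau$, and so at most $2^{4p}$ possibilities in all. By Lemma 6, applied column by column to the matrices $C(c,a)X_a$, the $Y_\tau$ determine $x$. Since $4p\le q/r\le\kappa$, property (2) follows. Negating rows makes the first column all ones and does not affect (2). □
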